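# On the uniqueness of the threshold $\aleph_\omega$ in EMX learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff proved that the finite sets of reals are EMX learnable exactly when $2^{\aleph_0}<\aleph_\omega$. We ask which other statements about the size of the continuum are equivalent to the learnability of a class.

We show that for Borel classes, and more generally for projective classes of bounded functions, there are no other non-trivial ones. In particular, learnability cannot be equivalent to the continuum hypothesis, to $2^{\aleph_0}\le\aleph_{\omega+1}$, or to $2^{\aleph_0}<\aleph_{\omega+\omega}$.

The proof studies the least size of a subdomain on which a class is not learnable. The possible values are exactly the cardinals of countable cofinality, and a single Borel class can be forced to take any uncountable one. Our main theorem is that after Cohen reals are added to a model of GCH, only $\aleph_0$ and $\aleph_\omega$ occur for projective classes. Moreover, learnability then depends only on whether the continuum exceeds $\aleph_\omega$.

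## 1 Introduction

In the Expectation Maximization (EMX) problem, a learner receives a sample from an unknown distribution and must select a member of a class $\mathcal F$ whose expectation is nearly maximal. Ben-David et al. [2] discovered that the solvability of this problem can be independent of ZFC. Their example is the class of finite sets of reals, which is learnable if and only if the continuum $\mathfrak c$ is smaller than $\aleph_\omega$. Hart [6] traced this threshold to Kuratowski's characterization of the alephs [10]. The example was later carried over to bandit learning [5] and to proper multiclass learning [1].

In these results the cardinal $\aleph_\omega$ enters through one particular class. But EMX includes every statistical loss minimization problem with a bounded loss, so other classes might detect other cardinals. We study the following question:

> *Which statements about the size of the continuum are equivalent to the learnability of some class?*

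There are reasons to expect many. For every $k$, the statement $\mathfrak c\le\aleph_k$ is equivalent to the existence of a monotone compression scheme of size $k+1$ for the finite sets [2]. Borel combinatorics can also see beyond $\aleph_\omega$: consistently, for every countable successor ordinal $\alpha$, some planar Borel set contains a square of size $\aleph_\alpha$ but no perfect square [11].

The question needs a definability assumption, since otherwise a class could be defined by cases on the value of $\mathfrak c$. We allow all *projective* classes, that is, those definable by quantification over integers and reals.

Our main conclusion is that **the only such statements are "true", "false" and "$\mathfrak c<\aleph_\omega$"** (Corollary 2). The threshold found in [2] is therefore a property of the learning model itself.

### 1.1 Technical contribution

**Critical cardinals.** The *critical cardinal* of an unlearnable class is the least size of a subdomain on which it is unlearnable. A short argument shows that it has countable cofinality. Hence, on domains smaller than $\aleph_\omega$, the learnability of any class is determined by its finite restrictions. This locates exactly where the non-locality of proper learning, pointed out by Asilis et al. [1], begins for EMX.

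The closest earlier result is due to Ben-David, Mansouri and Mehrotra [3], in the different model of deterministic proper positive-only learning. They characterize learnability on domains smaller than $\aleph_\omega$, and use the Erdős–Rado theorem to show that their characterization fails from $\beth_\omega$ on. To our knowledge, no earlier work limits what can happen above the first threshold.

**No second threshold.** Every cardinal of countable cofinality is critical for some class, so $\aleph_{\omega+\omega}$ is a natural candidate for a second threshold. We exclude all such candidates by a transfer theorem for Cohen models. It converts learners for sets of fewer than $\aleph_\omega$ reals into one learner for all the reals, however many Cohen reals were added.

Ramsey theory gives such a transfer for data points that depend on boundedly many Cohen reals. The difficulty is that a general point depends on infinitely many, and colorings of infinite sets satisfy no Ramsey theorem. We overcome this by cutting all countable sets into finitely many blocks in a coherent way. There are only $\aleph_2$ possible requirements on the cutting, so a suitable cutting can itself be learned, using the finite-set learner of [2].

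### 1.2 Outline

Section 2 fixes the learning model, and Section 3 determines the possible critical cardinals. Section 4 states the main theorem and reduces it to the transfer theorem, which is proved in Section 5. Section 6 identifies the union bounded Borel classes that exhibit the threshold.

## 2 The EMX problem on subdomains

Let $\mathcal F\subseteq[0,1]^X$ be nonempty. As in [2], distributions are countably supported and learners are arbitrary functions. Write $Pf$ for the expectation of $f$ under $P$, and let $\mathrm{Opt}(P)=\sup_{f\in\mathcal F}Pf$. For nonempty $Y\subseteq X$, define

$$R_m(Y)=\inf_{G:Y^m\to\mathcal F}\ \sup_{P\text{ on }Y}\ \Big(\mathrm{Opt}(P)-\mathbb E_{S\sim P^m}\,P\,G(S)\Big).$$

The expression in parentheses is the *regret* of $G$. It is continuous in total variation. The supremum may therefore be restricted to *simple* distributions, those with finite support and rational weights. The quantity $R_m(Y)$ is non-increasing in $m$ and non-decreasing in $Y$.

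**Definition 1 (Critical Cardinal).** The class $\mathcal F$ is *learnable on $Y$* if $R_m(Y)\to0$, and *learnable* if it is learnable on $X$. If $\mathcal F$ is not learnable, $\mathrm{crit}(\mathcal F)$ is the least cardinality of a set on which it is not learnable.

By Markov's inequality, this notion of learnability agrees with the $(\epsilon,\delta)$ definition in [2]. Every class is learnable on a finite set, since there the distribution can be estimated in total variation. For an infinite cardinal $\mu$, put

$$\rho_m(\mu)=\sup\{R_m(Y):0<|Y|<\mu\}.$$

**Fact 1** ([2, Theorems 2 and 4]). *If $|\Lambda|\le\aleph_k$, there is a map from $\Lambda^l$ to the finite subsets of $\Lambda$ whose output misses expected mass at most $(k+1)/(l+1)$, under every distribution.*

## 3 Critical cardinals

The results of this section are theorems of ZFC. We write $\le^*$ for eventual domination on $\omega^\omega$.

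**Theorem 1.**

1. *For every infinite $\mu$, the class $\mathcal F$ is learnable on all sets of size at most $\mu$ if and only if $\rho_m(\mu)\to0$.*
2. *The critical cardinals of classes are exactly the cardinals of cofinality $\omega$.*
3. *Every uncountable cardinal of cofinality $\omega$ is, in some ccc extension, the critical cardinal of the Borel class $\{\{x:x\le^*g\}:g\in\omega^\omega\}$.*

The proof uses two lemmas, which adapt the upper and lower bound arguments of [2, 10].

**Lemma 1.** $\rho_{m+l}(\mu^+)\le\rho_m(\mu)+2/(l+1)$.

*Proof.* Let $|Y|\le\mu$, and well-order $Y$ in type at most $\mu$. Let $y$ be the largest of the first $l$ examples, and let $Z$ be the initial segment ending at $y$. Then $|Z|<\mu$. By symmetry, $q=P(Y\setminus Z)$ has expectation at most $1/(l+1)$.

In the remaining $m$ examples, replace each point outside $Z$ by $y$, and run a nearly optimal learner for $Z$. The modified examples have a law $P'$ with $|Pf-P'f|\le q$ for all $f\in\mathcal F$. So the regret increases by at most $2q$. ∎

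**Lemma 2.** *Let $\mathcal F$ be a class of sets such that every finite set lies in a member of $\mathcal F$. Let $\kappa_1<\kappa_2<\cdots$ be infinite regular cardinals. Suppose that points $x_{i,\alpha}$, for $\alpha<\kappa_i$, satisfy $|\{\alpha:x_{i,\alpha}\in h\}|<\kappa_i$ for all $i$ and all $h\in\mathcal F$. Then $\mathcal F$ is not learnable on the set of these points.*

*Proof.* Given a learner $G$ using $m$ examples, choose $\alpha_{2m},\dots,\alpha_1$ in this order. At step $i$, there are fewer than $\kappa_i$ samples from the set

$$\{x_{j,\beta}:j<i,\ \beta<\kappa_j\}\cup\{x_{j,\alpha_j}:i<j\le 2m\}.$$

By regularity, some $x_{i,\alpha_i}$ lies outside the outputs of $G$ on all of them.

Let $P$ be the law of $x_{i,\alpha_i}$ for a uniform $i\le2m$. Then $\mathrm{Opt}(P)=1$, while $G$ misses every point whose index was not drawn. Its regret is at least $1/2$. ∎

*Proof (Theorem 1).* If $\rho_m(\mu)\to0$, then $\rho_m(\mu^+)\to0$ by Lemma 1. Otherwise, there are $\epsilon>0$ and sets $Y_m$ with $|Y_m|<\mu$ and $R_m(Y_m)>\epsilon$ for all $m$. The class is then not learnable on $\bigcup_mY_m$. This proves part 1. When $\mu=\mathrm{crit}(\mathcal F)$, this union must have size $\mu$, so $\mu$ has cofinality $\omega$.

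The graphs of all functions $\mathbb N\to\{0,1\}$ form a class with critical cardinal $\aleph_0$, by the no-free-lunch theorem.

Now let $\lambda=\sup_i\kappa_i$, where the $\kappa_i$ are increasing, regular and uncountable. Order $Q=\prod_i\kappa_i$ coordinatewise. Hechler's theorem [7] states that a partial order in which every countable set has a strict upper bound is, in some ccc extension, isomorphic to a cofinal subset of $(\omega^\omega,\le^*)$.

Parts 2 and 3 therefore follow from one claim: *in the ground model or in a ccc extension, if $Q$ is cofinal in a preorder $X$, then the sets $\{x:x\le g\}$, for $g\in X$, form a class with critical cardinal $\lambda$.*

Let $x_{i,\alpha}\in Q$ have value $\alpha$ at coordinate $i$ and $0$ elsewhere. By Lemma 2, the class is not learnable on these $\lambda$ points.

Conversely, let $|Y|<\kappa_n$, and choose $q_y\in Q$ above each $y\in Y$. By the ccc, all the $q_y$ lie in a ground model subset of $Q$ of size less than $\kappa_n$. So some $q\in Q$ bounds all of them on the coordinates $i\ge n$. The learner outputs the set given by $q$, with each coordinate $i<n$ replaced by the maximum of $q_y(i)$ over the sample. It misses a new point with probability at most $n/(m+1)$. ∎

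**Corollary 1.** *If $|X|<\aleph_\omega$, then $\mathcal F$ is learnable if and only if $\rho_m(\aleph_0)\to0$.*

The bound on $|X|$ is sharp. On any larger domain, the class of finite sets and the class of all sets have the same finite restrictions, and only the second is learnable.

## 4 Learnability and the size of the continuum

Let $C=2^\omega$. A *projective class* is given by projective formulas defining a nonempty set $\Theta\subseteq C$ and a function $f:\Theta\times C\to[0,1]$. Its members are the functions $f(\theta,\cdot)$ for $\theta\in\Theta$.

The formulas may have real parameters. They are reinterpreted in each forcing extension under discussion, and we assume that they define a class there. Any uncountable Polish domain can be identified with $C$ by a Borel isomorphism.

Let $V$ satisfy GCH, and let $V[\kappa]$ be its extension by $\kappa$ Cohen reals. Throughout, $\kappa$ and $\lambda$ now range over cardinals of uncountable cofinality, which are the possible values of the continuum. The model $V[\kappa]$ has the same cardinals as $V$ and satisfies $\mathfrak c=\kappa$. Its theory, with parameters from $V$, does not depend on the generic filter. See [8] for these facts.

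**Theorem 2 (trichotomy).** *Assume GCH. Every projective class $\mathcal F$ satisfies exactly one of the following.*

1. *It is learnable in every $V[\kappa]$.*
2. *It has critical cardinal $\aleph_0$ in every $V[\kappa]$.*
3. *It is learnable in $V[\kappa]$ for all $\kappa<\aleph_\omega$, and has critical cardinal $\aleph_\omega$ in $V[\kappa]$ for all $\kappa>\aleph_\omega$.*

A *size property* is a formula $\psi(\kappa)$ about cardinals whose truth value, provably in ZFC, does not change when Cohen reals are added. Examples are "$\kappa=\aleph_1$", "$\kappa<\aleph_{\omega_1}$" and "$\kappa$ is regular".

**Corollary 2 (uniqueness of the threshold).** *Let $\mathcal F$ be a parameter-free projective class and $\psi$ a size property. Suppose ZFC proves that $\mathcal F$ is learnable if and only if $\psi(\mathfrak c)$. Then ZFC+GCH proves that, among the cardinals of uncountable cofinality, $\psi$ holds for all, for none, or exactly for those below $\aleph_\omega$.*

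*Proof.* The statement $\psi(\kappa)$ holds in $V$ if and only if it holds in $V[\kappa]$. This happens if and only if $\mathcal F$ is learnable in $V[\kappa]$. Apply Theorem 2. ∎

So, if ZFC is consistent, no such class has learnability provably equivalent to CH, to $\mathfrak c\le\aleph_{\omega+1}$, to $\mathfrak c<\aleph_{\omega+\omega}$, to $\mathfrak c<\aleph_{\omega_1}$, or to any of their negations.

Theorem 2 rests on the following quantitative statement.

**Theorem 3 (transfer).** *Assume GCH. Let $\mathcal F$ be projective, let $\epsilon$ be rational, and let $\lambda>\aleph_\omega$. If $\rho_m(\aleph_\omega)<\epsilon$ in $V[\lambda]$, then in every $V[\kappa]$ and for every $l\ge1$,*

$$R_{m+l(m+1)}(C)\le2\epsilon+\frac6{l+1}.$$

*Proof (Theorem 2).* A learner on a finite set is a finite list of reals. Hence the statement $\rho_m(\aleph_0)\to0$ is projective, and by Lemma 3 below it has the same truth value in all $V[\kappa]$. If it is false, Theorem 1 gives case 2.

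Suppose it is true. By Corollary 1, $\mathcal F$ is learnable in $V[\kappa]$ for $\kappa<\aleph_\omega$. If $\rho_m(\aleph_\omega)\to0$ in some $V[\lambda]$ with $\lambda>\aleph_\omega$, then Theorem 3 gives case 1. Otherwise, Theorem 1 shows that in every such model the critical cardinal is uncountable, has cofinality $\omega$, and is at most $\aleph_\omega$. This is case 3. ∎

By Theorem 1(3), the bound $\mathrm{crit}(\mathcal F)\le\aleph_\omega$ can fail in other ccc extensions, even for Borel classes.

## 5 Transferring learners between Cohen models

This section proves Theorem 3, and we keep its assumptions throughout. Index sets, Borel functions and parameters belong to $V$ unless stated otherwise.

### 5.1 Copies of Cohen reals

Let $\mathbb C_I$ be the forcing of finite partial functions from $I\times\omega$ to $2$, with generic $c\in C^I$. Every real in $V[c]$ is a Borel function of $c\restriction a$ for some countable $a\subseteq I$.

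A *copy* indexed by $A$ is an element $c\circ e$ of $C^A$, where $I$ is uncountable and $e:A\times\omega\to I\times\omega$ is an injection in $V$. A copy is $\mathbb C_A$-generic over $V$. We need the following form of a standard homogeneity property.

**Lemma 3.** *Let $A$ be countable, possibly empty, and let $\varphi(z)$ be a projective formula about $z\in C^A$. There is $D\subseteq\mathbb C_A$ in $V$ such that, in every extension by uncountably many Cohen reals, a copy satisfies $\varphi$ if and only if it extends a member of $D$.*

*Proof.* Use induction on the formula. For a Borel condition, use an open set that differs from it by a meager set. For a negation, take the conditions incompatible with every member of $D$.

For $\exists y\,\varphi'(z,y)$, let $B=A\sqcup\omega$. For each Borel $\tau:C^B\to C$, induction gives a set $D_\tau$ for the formula $\varphi'(z'\restriction A,\tau(z'))$. Let $D$ consist of the restrictions to $A$ of the members of all the $D_\tau$.

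A witness $y$ has countable support. So it equals $\tau(z')$ for some $\tau$ and some copy $z'$ extending $z$, and then $z$ extends a member of $D$. Conversely, suppose $z$ extends $r\restriction A$ with $r\in D_\tau$. Choose finitely many unused bits of $c$ with the other values prescribed by $r$. They allow us to extend $z$ to a copy $z'\supseteq r$, and $\tau(z')$ is a witness. ∎

Consider projective statements that mention countably many coordinates. Lemma 3 has two consequences for them.

- If a statement is true of a copy, finitely many bits of that copy guarantee it for every copy, in every such extension.
- If a statement is forced to hold of one copy $c\circ e$, then $D$ is predense, so it holds of all copies. We call such a statement *valid*.

### 5.2 Points that depend on boundedly many coordinates

An *$n$-term* over a set $J$ is a tuple $t=(\tau,j_1,\dots,j_n)$, where $\tau:C^n\to C$ is Borel and the $j_i\in J$ need not be distinct. Its value at $z$ is $t(z)=\tau(z_{j_1},\dots,z_{j_n})$. For a tuple $T$ of terms, $u(T)$ denotes the set of indices occurring in $T$.

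The next lemma makes the names of a learner homogeneous and then stretches them to an arbitrary index set. Homogenizing names by the Erdős–Rado theorem is a known technique; see [12]. The stretching is the Ehrenfeucht–Mostowski method; see [4].

**Lemma 4.** *For every $n\ge1$ and nonempty $J$, there are a set $E$ disjoint from $J$, with $|E|\le|J|+\aleph_1$, and Borel functions $g_T$ indexed by the $m$-tuples of $n$-terms over $J$, with the following properties.*

1. *The function $g_T$ depends on countably many coordinates, all in $u(T)\cup E$, and the statement $g_T(z)\in\Theta$ is valid.*
2. *For every simple distribution $p$ on $n$-terms, the following statement is valid:*

$$\mathbb E_{T\sim p^m,\,t\sim p}\,f\big(g_T(z),t(z)\big)\ \ge\ \sup_{\theta\in\Theta}\mathbb E_{t\sim p}\,f\big(\theta,t(z)\big)-\epsilon.\tag{1}$$

*Proof.* Put $N=mn$ and $\mu=\aleph_{2N+2}<\lambda$. In $V[\lambda]$, the values $t(c)$ of the $n$-terms over $\mu$ form a set of size at most $\mu$. Fix a name $\dot G$ for a $\Theta$-valued learner on this set, with $m$ examples and regret at most $\epsilon$.

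For each nonempty $u\subseteq\mu$ of size at most $N$, there are $\aleph_1$ tuples $T$ with $u(T)=u$. So we can choose an injection $w_u:\omega_1\to\lambda\setminus u$ such that, for each of these tuples, it is forced that

$$\dot G(T(c))=\gamma_T(c\restriction u,\ c\circ w_u).$$

Here $c\restriction u$ is listed in increasing order, and $\gamma_T:C^{|u|}\times C^{\omega_1}\to C$ is a Borel function of countably many coordinates. There are $\aleph_1$ such functions.

Color each $2N$-element set $v\subseteq\mu$ by the following data, with the elements of $v$ replaced by their positions:

- the map $T\mapsto\gamma_T$, for $u(T)\subseteq v$;
- the set of true equations $w_u(i)=w_{u'}(i')$ and $w_u(i)=\alpha$, for $u,u'\subseteq v$ and $\alpha\in v$.

There are at most $\aleph_2$ colors. Under GCH, the Erdős–Rado theorem [8] gives $\aleph_{2N+2}\to(\aleph_3)^{2N}_{\aleph_2}$. Let $H$ be a homogeneous set of order type $\omega$. Every subset of $H$ of size at most $2N$ is an initial segment of one of size $2N$. Hence increasing bijections between such subsets preserve the data.

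For $u\subseteq H$, the range of $w_u$ misses $H$. Indeed, suppose $w_u(i)=\alpha\in H$, so that $\alpha\notin u$. Choose $u'\subseteq H$ and distinct $\alpha',\alpha''\in H$ such that $(u',\alpha')$ and $(u',\alpha'')$ both have the order type of $(u,\alpha)$. Homogeneity gives $\alpha'=w_{u'}(i)=\alpha''$, a contradiction.

Now order $J$ linearly. Consider the pairs $(u,i)$ with $u\subseteq J$, $1\le|u|\le N$ and $i<\omega_1$. Declare $(u,i)\sim(u',i')$ if $w_{\pi u}(i)=w_{\pi u'}(i')$ for an increasing map $\pi:u\cup u'\to H$. This does not depend on $\pi$. It is an equivalence relation, as one sees by embedding three sets at once. Let $E$ be the set of classes $[u,i]$. For $u=u(T)$ and any increasing $\pi:u\to H$, define

$$g_T(z)=\gamma_{\pi T}\big(z\restriction u,\ (z_{[u,i]})_{i<\omega_1}\big).$$

Each statement to be verified involves only a finite set $J_0\subseteq J$. An increasing $\pi:J_0\to H$ extends to an injection into $\lambda$ by $[u,i]\mapsto w_{\pi u}(i)$, for $u\subseteq J_0$. For the resulting copy $z$, it is forced that $t(z)=(\pi t)(c)$ and $g_T(z)=\dot G((\pi T)(c))$. The choice of $\dot G$ forces the statement for this copy, so it is valid. ∎

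### 5.3 Coherent finite partitions

A countable block of Cohen reals can be coded as one Cohen real. To apply Lemma 4, we would like to cut the support of each point into finitely many blocks, without partial overlaps between blocks of different points.

**Definition 2 (Compatibility).** Two partitions, possibly of different sets, are *compatible* if each block of the first is equal to or disjoint from each block of the second.

By Keisler's theorem on good ultrafilters [4, Section 6.1], there is an ultrafilter $\mathcal U$ on $\omega_1$ whose ultrapowers, in countable languages, are $\aleph_2$-saturated. Fix such a $\mathcal U$; "almost all $d$" refers to it.

We use saturation for structures $(W,\mathcal P(W),\in)$, where it says the following. Suppose we have at most $\aleph_1$ requirements on an element of $W$, each depending on $d<\omega_1$. Suppose also that any finitely many can be met together for almost all $d$. Then there is one sequence $(w_d)_{d<\omega_1}$ that meets each requirement for almost all $d$.

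The recursion below resembles the construction of coherent families of finite-to-one functions [9], with saturation in place of diagonalization.

**Lemma 5.** *Let $I$ be any set. One can assign to every countable $a\subseteq I$ finite partitions $\Pi_d(a)$, for $d<\omega_1$, so that for all $a$ and $b$, the partitions $\Pi_d(a)$ and $\Pi_d(b)$ are compatible for almost all $d$.*

*Proof.* Well-order the countable subsets of $I$ and proceed by recursion. We also maintain that every $s\subseteq a$ is a union of blocks of $\Pi_d(a)$ for almost all $d$.

At stage $a$, choose a family $\mathcal B$ of at most $\aleph_1$ earlier sets that realizes every trace $a\cap b$ of an earlier set $b$. This is possible because $a$ has at most $\aleph_1$ subsets. Impose the following requirements on a finite partition of $a$:

- for each $s\subseteq a$, the set $s$ is a union of blocks;
- for each $b\in\mathcal B$, the partition is compatible with $\Pi_d(b)$.

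Consider finitely many requirements, given by sets $s_i$ and $b_j$. For almost all $d$, the partitions $\Pi_d(b_j)$ are pairwise compatible, and the sets $a\cap b_j$ and $s_i\cap b_j$ are unions of blocks of $\Pi_d(b_j)$. For such $d$, take all blocks of these partitions that lie in $a$. Cut the remainder $a\setminus\bigcup_jb_j$ along the sets $s_i$. The resulting partition meets the chosen requirements. Saturation now supplies $(\Pi_d(a))_{d<\omega_1}$.

Finally, let $b$ be any earlier set, and take $b'\in\mathcal B$ with $a\cap b'=a\cap b$. For almost all $d$, the partition $\Pi_d(b')$ is compatible with both $\Pi_d(a)$ and $\Pi_d(b)$. If blocks of the latter two share a point, that point lies in $b'$. Both blocks then equal the block of $\Pi_d(b')$ containing it. ∎

### 5.4 Proof of Theorem 3

Index the $\kappa$ Cohen reals by $I=\omega_1\times\kappa$, and let $I_\xi=\xi\times\kappa$ for $\xi<\omega_1$. In $V$, fix the partitions of Lemma 5. Also fix a bijection between $b\times\omega$ and $\omega$ for each nonempty countable $b\subseteq I$. It codes $c\restriction b$ as one real $c_b$.

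Work in $V[c]$. For each $x\in C$, choose a nonempty countable set $a(x)\in V$ such that $x$ is a Borel function, coded in $V$, of $c\restriction a(x)$.

A *setting* is a triple $(\xi,d,n)$ with $0<\xi<\omega_1$, $d<\omega_1$ and $1\le n<\omega$. A tuple $(x_0,\dots,x_m)$ is *good* for the setting if:

- every $a(x_i)$ lies in $I_\xi$;
- every $\Pi_d(a(x_i))$ has at most $n$ blocks;
- these partitions are pairwise compatible.

**The first stage learns a setting.** Give each $(m+1)$-tuple a label $(\zeta,\nu)$. Here $\zeta<\omega_1$ is least such that $I_\zeta$ contains all the $a(x_i)$. The value $\nu(d)$ is the largest number of blocks among the $\Pi_d(a(x_i))$ if these are pairwise compatible, and is $\infty$ otherwise.

The function $\nu$ is determined by finitely many elements of $V$, so it belongs to $V$. Hence there are at most $(2^{\aleph_1})^V=\aleph_2$ labels. By Lemma 5, $\nu(d)$ is finite for almost all $d$. So for any finite set of labels there is one setting for which all tuples with these labels are good.

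The learner splits its first $l(m+1)$ examples into $l$ tuples and applies Fact 1 to their labels. It then chooses a setting for the resulting finite set. Let $\delta$ be the probability that a fresh $(m+1)$-tuple is not good for this setting. Then

$$\mathbb E\,\delta\le\frac3{l+1}.\tag{2}$$

**The second stage treats blocks as coordinates.** Let $J$ be the set of nonempty countable subsets of $I_\xi$, computed in $V$. By GCH, $|J|=\kappa$. Take $E$ and $(g_T)$ from Lemma 4 for $J$ and $n$, and identify $E$, in $V$, with a subset of $\{\xi\}\times\kappa$. Define

$$z_b=c_b\quad(b\in J),\qquad z_e=c_e\quad(e\in E).$$

The family $z$ is not a copy, since members of $J$ overlap. Its restriction to $E$ together with finitely many pairwise disjoint members of $J$ is a copy.

If $a(x)\subseteq I_\xi$ and $\Pi_d(a(x))$ has at most $n$ blocks, choose an $n$-term $t_x$ whose indices are these blocks and for which $t_x(z)=x$. For all other $x$, let $t_x$ be an arbitrary $n$-term.

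On the remaining examples $S=(x_1,\dots,x_m)$, let $T(S)=(t_{x_1},\dots,t_{x_m})$. The learner outputs

$$G(S)=g_{T(S)}(z),$$

or a default parameter if this is not in $\Theta$. By Lemma 4(1), the default is not used when $S$ is part of a good tuple.

Fix a simple distribution $P$ and condition on the setting. Expectations below are over $x\sim P$ and $S\sim P^m$. Let $\chi(x,S)$ indicate that $(x,S)$ is good, so that $\mathbb E\chi=1-\delta$. We claim that

$$\mathbb E\,f(G(S),x)\ge\mathrm{Opt}(P)-2\epsilon-2\delta.\tag{3}$$

Together with (2), this proves the theorem. We may assume that $\beta=\mathrm{Opt}(P)-\epsilon-\delta$ is positive.

We will replace $z$ by a generic family, to which (1) applies. This could destroy the optimal hypothesis, which may depend on overlapping blocks. So we first find a nearly optimal hypothesis that depends only on disjoint ones.

**A nearly optimal hypothesis with small support.** Let $J'$ be the finite set of nonempty cells into which the sets $a(x)$, for $x\in\operatorname{supp}P$, divide their union. Apply Lemma 4 to $J'$ with $n'=|J'|$. Choose $\eta>\xi$ such that $I_\eta$ contains all these sets, and identify the resulting set $E'$ with a subset of $\{\eta\}\times\kappa$.

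The cells are disjoint, so the reals $c_b$ for $b\in J'$ and $c_e$ for $e\in E'$ form a copy. Each $x\in\operatorname{supp}P$ is the value of an $n'$-term whose indices are the cells inside $a(x)$. Thus (1) gives parameters $\theta_S\in\Theta$ with

$$\mathbb E\,f(\theta_S,x)\ge\mathrm{Opt}(P)-\epsilon.$$

Moreover, $\theta_S$ is a Borel function, coded in $V$, of countably many coordinates of $c$ in $E'\cup\bigcup_{y\in S}a(y)$.

Discarding the tuples that are not good costs at most $\delta$. So for some $S^*$, the parameter $\theta^*=\theta_{S^*}$ satisfies

$$\mathbb E_x\big[\chi(x,S^*)\,f(\theta^*,x)\big]\ge\beta.\tag{4}$$

Since $\beta>0$, the sample $S^*$ is part of a good tuple. Hence the blocks in $u(T(S^*))$ partition $\bigcup_{y\in S^*}a(y)$. Extend $z$ to $K=J\sqcup E\sqcup E'$ by setting $z_e=c_e$ on $E'$. Then $\theta^*=g^*(z)$, where $g^*$ is a Borel function, coded in $V$, of countably many coordinates in $u(T(S^*))\cup E'$.

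**Making the blocks independent.** For the good tuples from $\operatorname{supp}P$, choose any rationals $q_{x,S}>f(G(S),x)$ and $q_x<f(\theta^*,x)$. The following finitely many statements are true:

$$\begin{aligned}
&g^*(z)\in\Theta,\\
&f(g^*(z),t_x(z))>q_x&&\text{whenever }(x,S^*)\text{ is good},\\
&f(g_{T(S)}(z),t_x(z))<q_{x,S}&&\text{whenever }(x,S)\text{ is good}.
\end{aligned}$$

Each one mentions only the blocks of a single good tuple and countably many coordinates in $E\cup E'$. On these coordinates $z$ is a copy. By Lemma 3, each statement is therefore guaranteed by finitely many bits of $z$.

All these bits are read from the same $z$, so together they form one finite condition $r\in\mathbb C_K$. Being finite, $r$ belongs to $V$. Over $V$, it forces all the displayed statements to hold of the $\mathbb C_K$-generic family $\tilde z$.

The law $p$ of $t_x$, for $x\sim P$, is a simple distribution on terms, so it also belongs to $V$. By (1), the condition $r$ forces

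$$\begin{aligned}
\mathbb E\big[\chi(x,S)\,q_{x,S}\big]+\delta
&\ge\mathbb E\,f\big(g_{T(S)}(\tilde z),t_x(\tilde z)\big)\\
&\ge\mathbb E_x\,f\big(g^*(\tilde z),t_x(\tilde z)\big)-\epsilon\\
&\ge\mathbb E_x\big[\chi(x,S^*)\,q_x\big]-\epsilon.
\end{aligned}$$

The first and last expressions are rational numbers, so the inequality between them is true outright. Let $q_{x,S}$ decrease to $f(G(S),x)$ and let $q_x$ increase to $f(\theta^*,x)$. With (4), this gives

$$\mathbb E\,f(G(S),x)+\delta\ge\beta-\epsilon,$$

which is (3). ∎

## 6 Union bounded Borel classes

A class of sets is *union bounded* [2] if any two of its members lie in a common member. For such classes, Baire category decides which case of the trichotomy holds.

**Theorem 4.** *Assume GCH. Let $\mathcal F=\{h_\theta:\theta\in\Theta\}$ be a union bounded class covering $C$, where $\Theta$ and the relation $x\in h_\theta$ are Borel. If there is a Borel map $\tau:C\to C$ such that every $\tau^{-1}(h_\theta)$ is meager, then $\mathcal F$ is in case 3 of Theorem 2. Otherwise it is in case 1.*

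*Proof.* Union boundedness and covering are $\mathbf\Pi^1_2$ statements, so they persist in the extensions by Shoenfield's theorem [8]. Every finite set thus lies in a member of $\mathcal F$, which excludes case 2.

Suppose $\tau$ exists. Its defining property is $\mathbf\Pi^1_1$, and so it also persists. Let $\kappa>\aleph_\omega$. Each $\theta$ in $V[\kappa]$ lies in $V[c\restriction a]$ for a countable $a$. For $\alpha\notin a$, the real $c_\alpha$ is Cohen over that model, so $\tau(c_\alpha)\notin h_\theta$. Lemma 2, with $\kappa_i=\aleph_i$ and $x_{i,\alpha}=\tau(c_\alpha)$, shows that $\mathcal F$ is not learnable in $V[\kappa]$.

Suppose no such map exists. Every $x$ in $V[\kappa]$ equals $\tau(y)$ for some Borel $\tau$ in $V$ and some $y$ that is Cohen over $V$. Apply the assumption to the restrictions of $\tau$ to basic clopen sets. It shows that, in $V$, every basic clopen set contains another in which some $\tau^{-1}(h_\theta)$ is comeager. By genericity, $x\in h_\theta$ for some $\theta\in V$.

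Label each point by such a $\theta$. There are at most $\aleph_1$ labels. Apply Fact 1 to the labels of the sample, and output a member of $\mathcal F$ containing the finitely many resulting sets. With $l$ examples, the regret is at most $2/(l+1)$. ∎

## 7 Future research

**Other cardinal invariants.** Corollary 2 concerns classes whose learnability is a function of $\mathfrak c$. Theorem 1(3) shows that a Borel class can also be sensitive to the structure of the order $\le^*$. It would be interesting to classify the statements about the bounding and dominating numbers that are equivalent to learnability.

**Other models.** Our transfer theorem relies on the symmetry of Cohen forcing.

*Question 1.* Under Martin's Axiom, which cardinals can be critical for a Borel class?

## References

1. J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Proper learnability and the role of unlabeled data. arXiv:2502.10359, 2025.
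2. S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, A. Yehudayoff. On a learning problem that is independent of the set theory ZFC axioms. arXiv:1711.05195, 2017. See also: Learnability can be undecidable, *Nature Machine Intelligence* 1:44–48, 2019.
3. S. Ben-David, F. Mansouri, A. Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737, 2026.
4. C. C. Chang, H. J. Keisler. *Model Theory*, third edition. North-Holland, 1990.
5. S. Hanneke, L. Yang. Bandit learnability can be undecidable. *COLT*, 2023.
6. K. P. Hart. Machine learning and the Continuum Hypothesis. arXiv:1901.04773, 2019.
7. S. H. Hechler. On the existence of certain cofinal subsets of ${}^\omega\omega$. In *Axiomatic Set Theory*, Proc. Sympos. Pure Math. 13, Part II, 1974.
8. T. Jech. *Set Theory*, third edition. Springer, 2003.
9. P. Koszmider. On coherent families of finite-to-one functions. *Journal of Symbolic Logic* 58, 1993.
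10. C. Kuratowski. Sur une caractérisation des alephs. *Fundamenta Mathematicae* 38:14–17, 1951.
11. S. Shelah. Borel sets with large squares. *Fundamenta Mathematicae* 159, 1999. arXiv:math/9802134.
12. S. Shelah. Strong partition relations below the power set: consistency; was Sierpiński right? II. In *Sets, Graphs and Numbers*, North-Holland, 1992.
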